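# Exact Gradients for Event SDEs by a Change of Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Holberg and Salvi on pathwise gradients of stochastic differential equations with event discontinuities (Event SDEs), including its version for càdlàg rough drivers. Their two conditions on the diffusion say that the noise is tangent to a single submanifold, the graph of the transition function over the event surface. Hence, in coordinates that move with the noise, the system is an ordinary differential equation with the same event surface and the same transition function. Both gradient formulas then follow from first-order expansions. Event times and their gradients are never approximated, and no topology on càdlàg paths is needed.

## 1 Introduction

A spiking neuron evolves continuously until its state reaches a threshold, and is then reset. A general model for noisy systems of this kind lets the state follow a Stratonovich equation

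$$dy_t=\mu(y_t)\,dt+\sigma(y_t)\circ dB_t \tag{1}$$

until an *event function* $\mathcal E$ vanishes, applies a *transition function* $\mathcal T$, and starts again. To train such a model by gradient descent, one must differentiate the event times and the trajectory with respect to the initial condition, into which all parameters can be absorbed.

Without noise this is a classical computation, based on the velocity of the trajectory at the event. Solutions of (1) generally have no velocity. Holberg and Salvi [9, Theorem 3.2] showed that the classical formulas survive if $\sigma$ is tangent to the event surface and compatible with $\mathcal T$. They prove the formulas for drivers of bounded variation and then pass to a limit. This requires uniform convergence of the event times, the event locations and their gradients. Their argument uses Skorokhod-type rough path metrics and four inductions over the events.

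### 1.1 Contributions

We show that the classical computation applies directly once the noise has been factored out. Let $\Psi$ be the flow of the equation *without drift*. The proof has three parts.

1. The flow $\Psi$ preserves the event surface and commutes with $\mathcal T$ on it (Lemma B.1).
2. Pulled back by $\Psi$, every solution satisfies an ODE (Lemma B.2).
3. By the first part, this ODE has the original events and transitions. Expanding $\mathcal E$ and $\mathcal T$ to first order gives the two formulas.

Neither lemma involves event times, and there is a single induction. The only rough path theorem used in the argument is the textbook limit theorem for driftless flows with continuous drivers.

The proof covers every $p\ge1$ and needs no extra smoothness of $\mu$, $\sigma$, $\mathcal E$ or $\mathcal T$. It also weakens the conditions on the driver. The driver need only be weakly geometric, and continuous at the event times rather than on intervals around them.

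## 2 Related work

**Differential equations with events.** For ODEs, the jump of the sensitivity at an event is given by the *saltation matrix*, which goes back to Aizerman and Gantmakher [1]. Kong et al. [10] survey it. Steps 2 and 3 of our proof are the usual derivation [10, Section III-B] with the remainders kept. Extending each piece of the trajectory beyond its event times is also standard in that literature. The same formulas underlie neural event ODEs [3] and exact gradient methods for spiking networks [11, 17]. For stochastic and rough drivers, the theorem and its hypotheses are those of [9], and we know of no other proof.

**Flow decompositions.** Turning an SDE into a random ODE is the method of Doss [6] and Sussmann [15]. Friz and Oberhauser [7, Proposition 3] and Riedel and Scheutzow [14] use it to construct solutions of rough differential equations (RDEs) with drift. They assume one more derivative of $\sigma$ than we do, so that the ODE is well posed. We need only the easy half of the method, namely that a given solution satisfies the ODE.

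**Invariant sets.** That tangent vector fields preserve a closed submanifold is a special case of Nagumo's theorem [13]. Versions for RDEs are in [5, 16]. Our observation is that this principle, applied to the graph of $\mathcal T$, shows that the Doss–Sussmann transformation leaves both the events and the transitions unchanged.

## 3 Event SDEs as Event ODEs

### 3.1 A stochastic spiking neuron

The idea is visible in the integrate-and-fire neuron studied in [9]:

$$dv_t=\theta(c-v_t)\,dt+\sigma\,dB_t,\qquad ds_t=\lambda(v_t)\,dt .$$

When $s$ reaches $0$, the potential $v$ is lowered by a constant and $s$ restarts from a negative value. Put $\tilde v_t=v_t-\sigma B_t$. Between spikes,

$$\dot{\tilde v}_t=\theta(c-\tilde v_t-\sigma B_t),\qquad \dot s_t=\lambda(\tilde v_t+\sigma B_t).$$

This is an ODE with a continuous right-hand side, and it has the same threshold and the same reset. In general, the driftless flow takes the place of translation by $\sigma B_t$.

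### 3.2 Model definition

Let $p\ge1$ and let $\mathbf x$ be a càdlàg weakly geometric $p$-rough path over $\mathbb R^d$ on $[0,T]$. Let $\mu:\mathbb R^e\to\mathbb R^e$ be $\mathrm{Lip}^1$ and let $\sigma:\mathbb R^e\to\mathbb R^{e\times d}$ be $\mathrm{Lip}^\gamma$ with $\gamma>p$. These classes are meant in Stein's sense, so $\mathrm{Lip}^1$ means bounded and Lipschitz. Between events the state follows the Marcus RDE

$$dy_t=\mu(y_t)\,dt+\sigma(y_t)\diamond d\mathbf x_t , \tag{2}$$

whose definition we recall in Appendix A. Equation (1) is the case of the Brownian rough path.

As in [9], the gradients are expressed through the flow of (2). We write $\Phi_{0,t}$ for the homeomorphism of $\mathbb R^e$ that sends an initial condition to the solution at time $t$. For all $s,t\in[0,T]$ we set $\Phi_{s,t}=\Phi_{0,t}\circ\Phi_{0,s}^{-1}$.

Let $\mathcal E:\mathbb R^e\to\mathbb R$ and $\mathcal T:\mathbb R^e\to\mathbb R^e$ be $C^1$. We call $M=\{\mathcal E=0\}$ the *event surface*.

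**Definition 3.1 (Event RDE).** For an initial condition $a$, set $\tau_0(a)=0$ and $y^0_t(a)=\Phi_{0,t}(a)$. As long as the infimum is finite, define

$$\tau_n(a)=\inf\{t>\tau_{n-1}(a):y^{n-1}_t(a)\in M\},\qquad y^n_t(a)=\Phi_{\tau_n(a),t}\Big(\mathcal T\big(y^{n-1}_{\tau_n(a)}(a)\big)\Big).$$

The solution $y(a)$ is the path equal to $y^n(a)$ on $[\tau_n(a),\tau_{n+1}(a))$.

Each piece $y^n(a)$ is defined on all of $[0,T]$. For drivers with jumps, [9] writes this definition with left limits. Remark B.1 shows that this makes no difference under the assumptions made there.

### 3.3 Backpropagation

Fix an initial condition $y_0$ whose solution has at least $N$ events. After extending the driver if necessary, we may suppose that $\tau_N(y_0)<T$.

We omit the argument $a$ when it equals $y_0$, and write $\partial$ for the Fréchet derivative in $a$ at $y_0$. Time subscripts are held fixed under $\partial$. Thus $\partial y^{n-1}_{\tau_n}$ is the derivative of $a\mapsto y^{n-1}_{\tau_n(y_0)}(a)$. The Jacobians of the flow between events are denoted by

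$$\partial_{y^n_{\tau_n}}y^n_t=\nabla\Phi_{\tau_n,t}(y^n_{\tau_n}).$$

**Assumption 3.1.** $y_0\notin M$ and $\mathcal T(M)\cap M=\emptyset$.

**Assumption 3.2.** $\sigma(\mathcal T(\xi))=\nabla\mathcal T(\xi)\sigma(\xi)$ for $\xi\in M$.

**Assumption 3.3.** $\nabla\mathcal E(\xi)\sigma(\xi)=0$ for $\xi\in M$.

**Assumption 3.4.** $\nabla\mathcal E(\xi)\mu(\xi)\ne0$ for $\xi\in M$.

**Assumption 3.5.** The driver $\mathbf x$ is continuous at $\tau_1,\dots,\tau_N$.

Assumptions 3.1–3.4 are Assumptions 3.2–3.5 of [9], where $y_0\notin M$ is part of the definition of a solution. Assumption 3.5 is weaker than [9, Assumption B.1] and is automatic for Brownian motion. We do not need [9, Assumptions 3.1 and B.2].

**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold, and suppose that the flow Jacobians $\partial_{y^{n-1}_{\tau_{n-1}}}y^{n-1}_{\tau_n}$, $1\le n\le N$, exist. Then, for $1\le n\le N$, the event time $\tau_n(a)$ is finite near $y_0$ and differentiable at $y_0$, with*

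$$\partial\tau_n=-\frac{\nabla\mathcal E(y^{n-1}_{\tau_n})\,\partial y^{n-1}_{\tau_n}}{\nabla\mathcal E(y^{n-1}_{\tau_n})\,\mu(y^{n-1}_{\tau_n})}. \tag{3}$$

*For every $t$ at which the flow Jacobian $\partial_{y^n_{\tau_n}}y^n_t$ exists, $y^n_t(a)$ is differentiable at $y_0$, with*

$$\partial y^n_t=\big(\partial_{y^n_{\tau_n}}y^n_t\big)\Big[\nabla\mathcal T(y^{n-1}_{\tau_n})\,\partial y^{n-1}_{\tau_n}-\Big(\mu(y^n_{\tau_n})-\nabla\mathcal T(y^{n-1}_{\tau_n})\,\mu(y^{n-1}_{\tau_n})\Big)\partial\tau_n\Big]. \tag{4}$$

*In particular, this statement holds almost surely for the Event SDE with dynamics (1).*

The proof is in Appendix B.

*Remark 3.1.* The flow Jacobians named in the theorem are exactly those that enter the recursion (3)–(4), which has no meaning without them. They concern the equation without events, whose solution maps are taken to be diffeomorphisms in [9, Section A.4].

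They exist under the usual conditions. For any driver, $\Phi$ is a flow of $C^1$ diffeomorphisms when $\mu\in\mathrm{Lip}^\gamma$, by Theorem A.1 with time adjoined to the driver. For Brownian motion, $\Phi$ is almost surely a flow of homeomorphisms when $\mu\in\mathrm{Lip}^1$, and of $C^1$ diffeomorphisms when $\mu\in\mathrm{Lip}^{1+\epsilon}$ [12, Theorems 4.5.1 and 4.6.5].

*Remark 3.2.* We make this requirement explicit because it does not follow from $\mu\in\mathrm{Lip}^1$, and the conclusion can fail without it. On $\mathbb R^2$ take $\sigma=0$ and

$$\mu(v,s)=(0,\,1+\min\{|v|,1\}),\qquad \mathcal E(v,s)=s,\qquad \mathcal T(v,s)=(v,-1),$$

with $y_0=(0,-1)$ and $T=3/2$. All the numbered assumptions, here and in [9], hold. However, $\tau_1(v,-1)=1/(1+|v|)$ for $|v|\le 1$, which is not differentiable at $v=0$.

## 4 Conclusion

Under the conditions of [9], an Event RDE is an Event ODE written in moving coordinates. This explains why $\sigma$ enters (3) and (4) only through the flow between events. The argument treats one event at a time, so $\mathcal T$ may vary with $n$, as it does for randomised resets. Like the original theorem, it does not cover noise that is transversal to the event surface.

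# Appendix

Section A recalls the meaning of (2) and states the limit theorem that we use. Section B proves Theorem 3.1.

## A Càdlàg rough paths

Following [4, Sections 2.3 and 3.1], insert an interval of length $\ell_k>0$ at each jump time $t_k$ of $\mathbf x$, with $\sum_k\ell_k<\infty$, and cross the jump log-linearly during that interval. This gives a continuous weakly geometric $p$-rough path $\hat{\mathbf x}$ on $[0,\hat T]$ with $\mathbf x=\hat{\mathbf x}\circ\eta$, where

$$\eta(t)=t+\sum_k\ell_k\mathbf 1_{\{t_k\le t\}},\qquad \hat T=\eta(T).$$

The map $\eta$ is continuous wherever $\mathbf x$ is. The original time is recovered by the continuous nondecreasing clock $h$, defined by $h_u=t$ for $u\in[\eta(t-),\eta(t)]$. For continuous $f$ we have the substitution rule

$$\int_{\eta(s)}^{\eta(t)}f(u)\,dh_u=\int_s^t f(\eta(r))\,dr. \tag{5}$$

We say that continuous paths $x^m$ of bounded variation *approximate* $\hat{\mathbf x}$ if their canonical lifts converge uniformly to $\hat{\mathbf x}$ and are bounded in $p$-variation. Lipschitz approximations exist [8, Proposition 8.12], and mollifying them gives smooth ones.

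**Definition A.1 (Marcus RDE with drift; [4, Definition 3.1], [8, Chapter 12]).** A solution of (2) is a path $y=\hat y\circ\eta$, where $\hat y$ is a uniform limit of solutions of

$$dy^m_u=\mu(y^m_u)\,dh^m_u+\sigma(y^m_u)\,dx^m_u .$$

Here the $x^m$ approximate $\hat{\mathbf x}$, and the $h^m$ are continuous, bounded in $1$-variation and converge uniformly to $h$.

**Theorem A.1 ([8, Section 11.2]).** *Let $\sigma\in\mathrm{Lip}^\gamma$ with $\gamma>p$.*

1. *The driftless equation $d\psi_u=\sigma(\psi_u)\,d\hat{\mathbf x}_u$, $\psi_0=\mathrm{id}$, defines $C^1$ diffeomorphisms $\psi_u$ of $\mathbb R^e$. The maps $\psi_u$, $\psi_u^{-1}$ and their Jacobians are jointly continuous on $[0,\hat T]\times\mathbb R^e$, and the Jacobians are bounded.*
2. *If $x^m$ approximates $\hat{\mathbf x}$ and $\psi^m$ is the driftless flow driven by $x^m$, then $\psi^m_u$, $(\psi^m_u)^{-1}$ and their Jacobians converge to those of $\psi$, locally uniformly on $[0,\hat T]\times\mathbb R^e$.*

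In the original time, the driftless flow is

$$\Psi_{s,t}=\psi_{\eta(t)}\circ\psi_{\eta(s)}^{-1},\qquad s,t\in[0,T].$$

*Remark A.1.* For (1), take $2<p<\min\{\gamma,3\}$ and let $\mathbf x$ be the Stratonovich lift of $B$. For each initial condition, the Stratonovich solution is almost surely a solution in the sense of Definition A.1. This is the Wong–Zakai theorem; see [8, Section 17.2]. We use Definition A.1 only to derive identity (6) below. That identity extends from rational initial conditions to all of them by dominated convergence, so a single null set suffices.

## B Proof of Theorem 3.1

The first lemma shows that the driftless flow respects events and transitions. The second shows that it removes the noise.

**Lemma B.1.** *Let Assumptions 3.2–3.4 hold, and let $g=\psi_v\circ\psi_u^{-1}$ with $u,v\in[0,\hat T]$. Then $g(M)=M$, and $g\circ\mathcal T=\mathcal T\circ g$ on $M$. In particular, this holds for $g=\Psi_{s,t}$.*

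*Proof.* By Assumption 3.4, $\nabla\mathcal E\neq0$ on $M$. Hence

$$\Gamma=\{(\xi,\mathcal T(\xi)):\xi\in M\}$$

is a closed $C^1$ submanifold of $\mathbb R^{2e}$. Its tangent vectors at $(\xi,\mathcal T(\xi))$ are the pairs $(k,\nabla\mathcal T(\xi)k)$ with $\nabla\mathcal E(\xi)k=0$. Let $x^m$ be smooth paths approximating $\hat{\mathbf x}$. By Assumptions 3.2 and 3.3, the right-hand side of the ODE

$$(\dot\xi,\dot\zeta)=\big(\sigma(\xi)\dot x^m,\ \sigma(\zeta)\dot x^m\big)$$

is tangent to $\Gamma$.

Peano's theorem, applied in a chart of $\Gamma$, gives a two-sided local solution inside $\Gamma$ through any point of $\Gamma$ at any time. Since $\sigma$ is Lipschitz, this is the only local solution in $\mathbb R^{2e}$ through that point. The set of times at which a solution lies in $\Gamma$ is therefore open. It is also closed, so it is empty or the whole interval.

Thus $g^m\times g^m$ maps $\Gamma$ into $\Gamma$, where $g^m=\psi^m_v\circ(\psi^m_u)^{-1}$. Since $g^m\to g$ and $\Gamma$ is closed, so does $g\times g$. This says that $g(\xi)\in M$ and $g(\mathcal T(\xi))=\mathcal T(g(\xi))$ for $\xi\in M$. Exchanging $u$ and $v$ gives $g(M)=M$. ∎

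**Lemma B.2.** *Fix $\tau\in[0,T]$. If $y$ solves (2), then $z_t=\Psi_{t,\tau}(y_t)$ satisfies*

$$z_t-z_s=\int_s^t b(r,z_r)\,dr,\qquad b(r,\xi)=\nabla\Psi_{\tau,r}(\xi)^{-1}\mu\big(\Psi_{\tau,r}(\xi)\big). \tag{6}$$

*All these paths $z$ have a common Lipschitz constant. If $\mathbf x$ is continuous at $\tau$, then for each $\xi\in\mathbb R^e$, uniformly over the solutions $y$,*

$$z_t-z_s=(t-s)\big(\mu(\xi)+o(1)\big)\qquad\text{as } s,t\to\tau \text{ and } z_s\to\xi. \tag{7}$$

*Proof.* Take $x^m$, $h^m$ and $y^m$ as in Definition A.1, and put $\chi^m_u=\psi^m_{\eta(\tau)}\circ(\psi^m_u)^{-1}$. The drivers have bounded variation, so the ordinary chain rule applies. Since $\chi^m_u\circ\psi^m_u$ does not depend on $u$, we have $d\chi^m_u(\xi)=-\nabla\chi^m_u(\xi)\sigma(\xi)\,dx^m_u$. Therefore

$$d\big[\chi^m_u(y^m_u)\big]=\nabla\chi^m_u(y^m_u)\big(dy^m_u-\sigma(y^m_u)\,dx^m_u\big)=\nabla\chi^m_u(y^m_u)\,\mu(y^m_u)\,dh^m_u .$$

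Integrate from $\eta(s)$ to $\eta(t)$ and let $m\to\infty$. By Theorem A.1, the last integrand converges uniformly to a continuous function. The $h^m$ converge uniformly with bounded variation, so the integrals converge. Using (5), we obtain

$$z_t-z_s=\int_s^t\nabla\Psi_{r,\tau}(y_r)\,\mu(y_r)\,dr .$$

This is (6), because $\Psi_{r,\tau}$ is the inverse of $\Psi_{\tau,r}$.

By Theorem A.1, $b$ is bounded, which gives the Lipschitz bound. If $\mathbf x$ is continuous at $\tau$, then so is $\eta$. Hence $b$ is continuous at $(\tau,\xi)$, where its value is $\mu(\xi)$. In (7), the Lipschitz bound forces $(r,z_r)\to(\tau,\xi)$ uniformly for $r$ between $s$ and $t$. So (7) follows from (6). ∎

*Proof of Theorem 3.1.* We show by induction on $n$ that the maps $a\mapsto\tau_n(a)$ and $a\mapsto y^n_{\tau_n}(a)$ are defined near $y_0$ and differentiable at $y_0$. Recall that the subscript $\tau_n=\tau_n(y_0)$ is fixed. For $n=0$ the two maps are $0$ and the identity.

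Assume the claim for $n-1$, and write $\tau=\tau_n$ and $q=y^{n-1}_\tau$. By the flow property,

$$y^{n-1}_t(a)=\Phi_{\tau_{n-1},t}\big(y^{n-1}_{\tau_{n-1}}(a)\big).$$

This is continuous at $a=y_0$ for every $t$. For $t=\tau$ it is differentiable at $y_0$, and we write $J=\partial y^{n-1}_\tau$.

Pull back the piece before the event by setting

$$z_t(a)=\Psi_{t,\tau}\big(y^{n-1}_t(a)\big),\qquad\text{so that}\qquad z_\tau(a)=y^{n-1}_\tau(a).$$

As $a\to y_0$, the paths $z(a)$ converge to $z(y_0)$ pointwise. They have a common Lipschitz constant, so they converge uniformly on $[0,T]$. By Lemma B.1,

$$y^{n-1}_t(a)\in M\iff \mathcal E(z_t(a))=0 .$$

Since $z(a)$ is continuous, both conditions hold at $t=\tau_n(a)$ whenever this time is finite. In particular, $q\in M$.

*Step 1: the event persists.* The function $t\mapsto\mathcal E(z_t(y_0))$ has no zero in $[\tau_{n-1},\tau)$, by Assumption 3.1 and the definition of $\tau$. It vanishes at $\tau$, where by (7) and Assumption 3.4 it has derivative $\nabla\mathcal E(q)\mu(q)\ne0$. So for every small $\epsilon>0$ it has no zero in $[\max\{\tau_{n-1}-\epsilon,0\},\,\tau-\epsilon]$, and it has opposite signs at $\tau\pm\epsilon$.

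For $a$ close to $y_0$, uniform convergence gives the same two properties for $t\mapsto\mathcal E(z_t(a))$. Also $|\tau_{n-1}(a)-\tau_{n-1}|<\epsilon$, by the induction hypothesis. The intermediate value theorem then gives $|\tau_n(a)-\tau|<\epsilon$. Hence $\tau_n(a)$ is finite near $y_0$, and

$$\delta:=\tau_n(a)-\tau\to0\qquad\text{as}\qquad \Delta:=a-y_0\to0 .$$

*Step 2: the event time.* Put $q_a=z_{\tau+\delta}(a)$, which lies in $M$. We have $z_\tau(a)=q+J\Delta+o(|\Delta|)$, so (7) gives

$$q_a-q=J\Delta+\mu(q)\,\delta+o(|\Delta|+|\delta|). \tag{8}$$

Expanding $\mathcal E$ at $q$,

$$0=\mathcal E(q_a)-\mathcal E(q)=\nabla\mathcal E(q)J\Delta+\nabla\mathcal E(q)\mu(q)\,\delta+o(|\Delta|+|\delta|).$$

The coefficient of $\delta$ is nonzero, so $\delta=O(|\Delta|)$ and both remainders are $o(|\Delta|)$. Solving for $\delta$ shows that $\tau_n(a)$ is differentiable at $y_0$ and proves (3).

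*Step 3: the transition.* Pull back the piece after the event in the same way, setting $w_t(a)=\Psi_{t,\tau}(y^n_t(a))$. By Lemma B.1,

$$w_{\tau+\delta}(a)=\Psi_{\tau+\delta,\tau}\Big(\mathcal T\big(y^{n-1}_{\tau+\delta}(a)\big)\Big)=\mathcal T(q_a).$$

Apply (7) to $w(a)$ with $s=\tau+\delta$, $t=\tau$ and $\xi=\mathcal T(q)$. Then expand $\mathcal T$ at $q$ using (8):

$$\begin{aligned}
y^n_\tau(a)=w_\tau(a)&=\mathcal T(q_a)-\mu(\mathcal T(q))\,\delta+o(|\Delta|)\\
&=\mathcal T(q)+\nabla\mathcal T(q)J\Delta-\big(\mu(\mathcal T(q))-\nabla\mathcal T(q)\mu(q)\big)\delta+o(|\Delta|).
\end{aligned}$$

Here $\mathcal T(q)=y^n_\tau$ and $\delta=\partial\tau_n\,\Delta+o(|\Delta|)$. So $y^n_\tau(a)$ is differentiable at $y_0$, and its derivative is the square bracket in (4). This completes the induction. Formula (4) for general $t$ is the chain rule applied to $y^n_t(a)=\Phi_{\tau,t}(y^n_\tau(a))$. ∎

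The argument of Step 1 also shows that a small perturbation creates no additional event up to any time $t<\tau_{N+1}$. Hence, for $n\le N$ and $\tau_n<t<\tau_{n+1}$, we have $y_t(a)=y^n_t(a)$ near $y_0$, and (4) is the gradient of the solution itself.

*Remark B.1 (left limits).* In [9, Section A.4], events are detected and transitions are applied at $y_{t-}$ instead of $y_t$. The path $z$ in Lemma B.2 is continuous, so $y_{t-}=\psi_{\eta(t-)}\circ\psi_{\eta(t)}^{-1}(y_t)$ for every solution of (2). By Lemma B.1, $y_{t-}\in M$ if and only if $y_t\in M$. The two definitions can therefore differ only when an event falls on a jump of $\mathbf x$. If $\mathbf x$ is continuous on an interval around each $\tau_n$, as [9] assumes, Step 1 excludes this for all $a$ near $y_0$. Theorem 3.1 thus contains the càdlàg version of the theorem in [9].

*Remark B.2 (Lévy noise).* Assumption 3.5 holds almost surely when $\mathbf x$ is the Marcus lift of a Lévy process $X$, of finite or infinite activity. For $t\ge\tau_{n-1}$, the process $Z_t=|\mathcal E(\Psi_{t,0}(y^{n-1}_t))|$ is adapted. By the two lemmas it is continuous, starts at a positive value and first vanishes at $\tau_n$. Its hitting times of the levels $2^{-k}Z_{\tau_{n-1}}$ are stopping times that increase strictly to $\tau_n$ when $\tau_n$ is finite. A Lévy process almost surely does not jump at such a limit, by quasi-left-continuity [2, Chapter I]. The lift $\mathbf x$ jumps only when $X$ does, so it is almost surely continuous at $\tau_n$.
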